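\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\mC}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\cl}[1]{\mathsf{#1}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the complexity of Lipschitz solvability for polyhedral moving sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite systems of linear equations and inequalities whose coefficients are rational polynomials in a parameter, with all dimensions part of the input. We determine the complexity of deciding whether a given solution extends locally to a Lipschitz, or to a continuous, function of the parameter. Both problems are complete for a class lying between $\cl{coNEXP}$ and $\cl{EXPSPACE}$, already for equations with affine coefficients. Hence they have no polynomial-time algorithm. By comparison, the Lipschitz-like property is $\forall\R$-complete and the relaxed constant rank condition is $\cl{coNP}$-complete. We also prove, unconditionally, that no first-order condition of polynomial length with boundedly many quantifier blocks is necessary and sufficient for such an extension to exist.
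\end{abstract}

\maketitle

\section{Introduction}

Consider a multifunction $\mC:\R^d\rightrightarrows\R^N$ whose values are the polyhedra
\begin{equation}\label{eq:C}
\mC(p)=\left\{x\in\R^N\ \bigg|\
\begin{array}{ll}
\ip{x}{g_i(p)}=f_i(p),& i\in I_1,\\
\ip{x}{g_i(p)}\le f_i(p),& i\in I_2
\end{array}\right\},
\end{equation}
where $I_1,I_2$ are disjoint finite sets and the data $g_i,f_i$ are locally Lipschitz. Fix $(\bar p,\bar x)\in\gph\mC$. Let $\B$ be the closed unit ball, and let $\res(p,x)\ge0$ be the largest violation of a constraint of \eqref{eq:C} at $x$.

\begin{definition}\label{def:liplike}
We call $\mC$ \emph{$R$-regular} at $(\bar p,\bar x)$ if, for some $\alpha>0$, the bound $\dist(x,\mC(p))\le\alpha\res(p,x)$ holds near $(\bar p,\bar x)$. We call it \emph{Lipschitz-like} there if, for some $\ell>0$ and some neighbourhoods $U$ of $\bar p$ and $V$ of $\bar x$,
\[
\mC(p)\cap V\subset\mC(q)+\ell\|p-q\|\B\qquad(p,q\in U).
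\]
\end{definition}

\begin{definition}
A \emph{solution through} $(\bar p,\bar x)$ is a map $\xi$ on a neighbourhood of $\bar p$ such that $\xi(\bar p)=\bar x$ and $\xi(p)\in\mC(p)$ for all $p$ in that neighbourhood.
\end{definition}

Bednarczuk and Rutkowski \cite{BR} derived both properties of Definition \ref{def:liplike}, in Hilbert spaces, from two hypotheses. One is the relaxed constant rank constraint qualification (RCRCQ) of Minchenko and Stakhovski \cite{MS}. The other is $\bar x\in\liminf_{p\to\bar p}\mC(p)$. They went on to study Lipschitz continuity of the projection onto $\mC(p)$ in \cite{BR2}. Further sufficient conditions for $R$-regularity are given in \cite{GM,MeM}.

Each of these results is an implicit function theorem, since it yields a Lipschitz solution through $(\bar p,\bar x)$. One would like to weaken the hypotheses until they are also necessary. Proposition \ref{prop:lip} shows that this question is tied to RCRCQ: a Lipschitz solution exists exactly when adding constraints can bring \eqref{eq:C} under the theorem of \cite{BR}.

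Our purpose is to show that no necessary and sufficient condition of manageable size exists. We work with polynomial data and let $d$, $N$ and the number of constraints grow. The results are as follows.
\begin{enumerate}
\item Deciding RCRCQ is $\cl{coNP}$-complete. Deciding $R$-regularity or the Lipschitz-like property is $\forall\R$-complete, and so can be done in polynomial space (Proposition \ref{prop:cq}).
\item Deciding whether a Lipschitz solution through $(\bar p,\bar x)$ exists is complete for a class between $\cl{coNEXP}$ and $\cl{EXPSPACE}$. The same is true for continuous solutions. Hardness holds for equations with affine data, and for one equation with quadratic data, even when the lower limit hypothesis is satisfied (Theorem \ref{thm:main}).
\item Take systems of $m$ equations with affine data, $m$ unknowns and $m$ parameters. If a first-order formula of length $s$ with $a$ quantifier blocks characterizes their Lipschitz solvability, then $s^a\ge2^{\gamma\sqrt m}$ for large $m$, where $\gamma>0$ is absolute (Theorem \ref{thm:formula}).
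\end{enumerate}

Continuous solvability of linear equations with polynomial coefficients was studied by Brenner \cite{Bre} and characterized by Fefferman and Koll\'ar \cite{FK}. Smooth solutions are treated in \cite{FL}, Lipschitz solutions in \cite{PR}, and inequalities with one parameter in \cite{JL}. For convex-valued maps there are the criteria of Brown \cite{Bro} and of Fefferman and Shvartsman \cite{FS}, on which our upper bounds rest. Such criteria are known to be large. The Lipschitz criterion needs $2^N$ test points \cite{Sh1}, and the number of Glaeser refinements grows with the dimension \cite{KZ}. These facts do not exclude a shorter criterion of another kind, and we know of no earlier result that does.

The $\cl{EXPSPACE}$ lower bound of Mayr and Meyer \cite{MM} concerns polynomial solutions, whose absence does not rule out continuous ones. The papers \cite{WTY,LLY,BCLL} study the complexity of error bounds, of Lipschitz constants of parametric quadratic programs, and of linear programs with parametric matrices, respectively.

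\section{Preliminaries}

The properties above do not depend on the choice of norms. We write $\|\cdot\|$ for the maximum norm, so that $\B$ is a cube, $\|\cdot\|_1$ for its dual, and $|\cdot|$ for the Euclidean norm. We put $\dist(x,\emptyset)=+\infty$ and $\sup\emptyset=-\infty$. After a translation we assume $\bar p=0$ and $\bar x=0$. The lower limit hypothesis then reads
\begin{equation}\label{eq:liminf}
\dist(0,\mC(p))\to0\quad\text{as }p\to0.
\end{equation}

\begin{definition}[\cite{MS,BR}]
RCRCQ holds at $(0,0)$ if the rank of $\{g_i(p):i\in J\}$ is constant near $p=0$ whenever $J$ contains $I_1$ and consists of constraints active at $(0,0)$.
\end{definition}

The known implications are collected below. Here MFCQ is the Mangasarian--Fromovitz condition, and solutions are taken through $(0,0)$.
\[
\begin{array}{ccccc}
\text{RCRCQ and \eqref{eq:liminf}}&\overset{\text{\cite{BR}}}{\Longrightarrow}&R\text{-regular}&\overset{\text{\cite{Rob}}}{\Longleftarrow}&\text{MFCQ}\\[2pt]
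&&\Downarrow\ \text{\scriptsize\cite{BR}}&&\\[2pt]
&&\text{Lipschitz-like}&&\\[2pt]
&&\Downarrow\ \text{\scriptsize\cite[Ch.~9]{AF}}&&\\[2pt]
&&\text{Lipschitz solution}&&\\[2pt]
&&\Downarrow&&\\[2pt]
&&\text{continuous solution}&\Longrightarrow&\text{\eqref{eq:liminf}}
\end{array}
\]

Polynomials are written as expressions built from variables and constants by additions and multiplications. Unless stated otherwise, constants are rational and written in binary. An \emph{instance} is a system \eqref{eq:C} with such data and with $0\in\mC(0)$. Reductions are polynomial-time many-one reductions. For the standard complexity classes we refer to \cite{AB}.

A \emph{formula} is a first-order formula over the ordered field $\R$ in prenex form, and a \emph{sentence} is a formula without free variables. The class $\exists\R$ consists of the problems reducible to the truth of existential sentences \cite{SS}. Their complements form $\forall\R$. Both classes lie in $\cl{PSPACE}$ \cite{Can}.

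\begin{definition}
A formula is \emph{mixed} if each of its quantifiers has the form $\exists w\in\R$ or $\forall b\in\{-1,1\}$. The class $\cl{MIX}$ consists of the problems reducible to the truth of mixed sentences. Their complements form $\cl{coMIX}$.
\end{definition}

This quantifier pattern was studied by Cucker and Briquel \cite{CB} in the real number model. Lemma \ref{lem:nexp} gives
\[
\cl{NEXP}\subset\cl{MIX}\subset\cl{EXPSPACE}.
\]
A conjunction of mixed formulas becomes a mixed formula when the prefixes are concatenated. We call a mixed sentence \emph{normal} if it has the form
\begin{equation}\label{eq:normal}
\forall b_1\ \exists w_1\in\R^l\ \cdots\ \forall b_n\ \exists w_n\in\R^l:\quad r(b_1,w_1,\dots,b_n,w_n)=0,
\end{equation}
where $n,l\ge1$, the polynomial $r$ is nonnegative of degree at most $8$, and the sentence, if true, stays true with all $w_j$ restricted to $[-1,1]^l$. By Lemma \ref{lem:normal}, every mixed sentence reduces to a normal one.

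We say that a statement holds \emph{for $\varepsilon_1\gg\dots\gg\varepsilon_h$} if it holds for all small $\varepsilon_1>0$, all $\varepsilon_2>0$ small enough in terms of $\varepsilon_1$, and so on. Finitely many statements which hold in this sense do so simultaneously.

Finally, for $q=(q^0,q')\in(\R\times\R^h)\setminus\{0\}$ put
\begin{equation}\label{eq:omega}
\omega(q)=2h\,q^0q'/|q|^2\in\R^h.
\end{equation}
This map is smooth and constant on rays. Its range is the closed Euclidean ball of radius $h$, which contains $[-1,1]^h$.

\section{Main result}

We first classify the constraint qualification and the two conclusions of \cite{BR}.

\begin{proposition}\label{prop:cq}
Deciding whether an instance satisfies RCRCQ at $(0,0)$ is $\cl{coNP}$-complete. Deciding whether it is $R$-regular there, and deciding whether it is Lipschitz-like there, are $\forall\R$-complete. Hardness holds with affine $g_i$ and $f_i=0$.
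\end{proposition}

\begin{proof}
Let $s$ be the length of the instance. RCRCQ fails exactly when, for some admissible $J$, a minor of $(g_i(p))_{i\in J}$ of order greater than the rank at $0$ is a nonzero polynomial. Its degree is at most $Ns$, so it is nonzero somewhere on $\{0,\dots,Ns\}^d$. That point and $J$ form a certificate of failure.

It is $\cl{NP}$-hard to decide whether some $N$ of given vectors $a_1,\dots,a_n\in\mathbb Q^N$, $n\ge N$, are linearly dependent \cite{Kh}. Take $p\in\R$ and the inequalities with $f_i=0$ and $g_i(p)=a_i+p(1,i,\dots,i^{N-1})$. By the Vandermonde determinant, each $J$ has rank $\min\{|J|,N\}$ for all but finitely many $p$. So RCRCQ holds if and only if every $N$ of the $a_i$ are independent.

The Lipschitz-like property fails if and only if, for all small $\varepsilon>0$, there are $p,q,x$ of norm at most $\varepsilon$ with
\[
x\in\mC(p),\qquad\mC(q)\cap(x+\varepsilon^{-1}\|p-q\|\B)=\emptyset.
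\]
For $R$-regularity the corresponding condition is $\mC(p)\cap(x+\varepsilon^{-1}\res(p,x)\B)=\emptyset$. By Farkas' lemma both are existential formulas in $\varepsilon$. Lemma \ref{lem:small} places both problems in $\forall\R$.

For hardness, Lemma \ref{lem:normal} turns an existential sentence into a polynomial $r\ge0$ of degree at most $8$. It has a zero in the unit cube if the sentence is true, and no zero otherwise. The polynomial
\[
P(p)=|p|^{16}r(\omega(p))-|p|^{18}
\]
vanishes at $0$, and it is nonnegative near $0$ exactly when the sentence is false. Apply Lemma \ref{lem:affine} to the system $x\ge0$, $P(p)x\ge0$ in one unknown. This adds unknowns $y$ and equations equivalent to $y=\Lambda(p)x$.

Suppose $P\ge0$ near $0$. Then $(x_+,\Lambda(p)x_+)$ is feasible, where $x_+=\max\{x,0\}$. Its distance from $(x,y)$ is at most a constant times the residual, because the added equations are triangular with unit diagonal. Thus the system is $R$-regular, and hence Lipschitz-like. Otherwise the feasible set is $\{0\}$ at parameters arbitrarily close to $0$, while at $0$ it is a half-line. Then both properties fail.
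\end{proof}

The next proposition is the central step. It encodes a mixed sentence, with all its alternations, in the continuity of a solution.

\begin{proposition}\label{prop:reduction}
Fix an integer $\kappa\ge1$. To every normal sentence \eqref{eq:normal}, with real coefficients allowed, one can assign a system \eqref{eq:C} with $I_2=\emptyset$, affine data and $0\in\mC(0)$ such that:
\begin{enumerate}
\item[(i)] $\mC(p)\ne\emptyset$ for all $p$, and $\dist(0,\mC(p))=O(\|p\|)$ as $p\to0$;
\item[(ii)] if \eqref{eq:normal} is true, $\mC$ has no continuous selection on any neighbourhood of $0$;
\item[(iii)] if \eqref{eq:normal} is false, $\mC$ has a $C^\kappa$ selection $\xi$ on $\R^d$ with $\xi(0)=0$.
\end{enumerate}
The system can be replaced by one equation with data of degree at most two. For rational coefficients both constructions take polynomial time.
\end{proposition}

The following example shows how one universal quantifier is simulated.

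\begin{example}
Let $p=(t,p_1,p_2)$ and consider
\[
(p_1^2-p_2^2)\,x_1+2p_1p_2\,x_2=t\,(p_1^2+p_2^2).
\]
If $\theta$ is a polar angle of $(p_1,p_2)$, then $x=(t\cos2\theta,t\sin2\theta)$ is a solution, so \eqref{eq:liminf} holds. On the two coordinate axes, away from the origin, the equation reads $x_1=t$ and $-x_1=t$. A continuous solution would satisfy both at $(t,0,0)$, and their sum gives $0=2t$.

Thus an equation passes to the origin as soon as it holds along \emph{some} ray, while eliminating $x_1$ requires \emph{both} signs. We repeat this in $n$ groups of parameters.
\end{example}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
The parameter is $p=(t,q_1,\dots,q_n)$ with $t\in\R$ and $q_j\in\R^{l+2}$. For $q_j\ne0$ write $\omega_j=(b_j,w_j)=\omega(q_j)\in\R\times\R^l$, so that $b_j$ is now a real number. Put
\[
\mu_0=1,\qquad\mu_j=|q_1|^{2\kappa}\cdots|q_j|^{2\kappa}.
\]
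The unknowns are $x_0,\dots,x_n,y_0,\dots,y_n$. Where $\mu_n\ne0$, consider the equations $x_0=t$ and
\begin{equation}\label{eq:gadget}
\sum_{j=1}^n\frac{b_j}{\mu_{j-1}}\,x_j+\frac1{\mu_n}\Big(r(\omega_1,\dots,\omega_n)\,y_0+\sum_{j=1}^n(1-b_j^2)\,y_j\Big)=x_0.
\end{equation}
Multiply \eqref{eq:gadget} by $\mu_n^9$. Each monomial in the $\omega_j$ then gives a constant times a product of $O(\kappa n)$ quadratic forms. So the coefficients become polynomials, given by expressions of polynomial length, and the two equations make sense for all $p$. We prove (i)--(iii) for this system first.

\emph{Proof of} (i). If $\mu_n\ne0$, take $x_0=t$, $x_1=tb_1$, $y_1=t\mu_n$ and set the other unknowns to zero. Recall that $b_1$ is bounded. If $\mu_n=0$, take $x_0=t$ and set all other unknowns to zero.

For (ii) and (iii) let $X_j=(\{-1,1\}\times\R^l)^j$, where $X_0$ is a single point. Given a compact set $W\subset\R^l$, let $Z_n$ be the zero set of $r$ in $(\{-1,1\}\times W)^n$. For $j=n,\dots,1$ put
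\[
Z_{j-1}^{\pm}=\{\zeta\in X_{j-1}:(\zeta,\pm1,w)\in Z_j\text{ for some }w\},\qquad Z_{j-1}=Z_{j-1}^+\cap Z_{j-1}^-.
\]
These sets are compact. The set $Z_0$ is nonempty if and only if \eqref{eq:normal} is true with all $w_j$ restricted to $W$.

\emph{Proof of} (ii). Take $W=[-1,1]^l$, so that $Z_0\ne\emptyset$. Suppose that $(x(p),y(p))$ is a continuous solution for $|t|,|q_1|,\dots,|q_n|\le\delta$, and fix $t=\delta>0$. We claim that, for $j=n,\dots,0$,
\begin{equation}\label{eq:descent}
\sum_{i=1}^j\frac{b_i}{\mu_{i-1}}\,x_i(t,q_1,\dots,q_j,0,\dots,0)=t
\end{equation}
whenever $0<|q_i|\le\delta$ for $i\le j$ and $(\omega_1,\dots,\omega_j)\in Z_j$.

For $j=n$ this is \eqref{eq:gadget}, since $r=0$ and $b_i^2=1$ on $Z_n$. Assume the claim for $j$, and let $(\omega_1,\dots,\omega_{j-1})\in Z_{j-1}$. There are unit vectors $e^\pm$ such that $\omega(e^\pm)$ has first coordinate $\pm1$ and $(\omega_1,\dots,\omega_{j-1},\omega(e^\pm))\in Z_j$. Put $q_j=\tau e^\pm$ in \eqref{eq:descent} and let $\tau\downarrow0$. The coefficients $b_i/\mu_{i-1}$, $i\le j$, do not depend on $\tau$. By continuity, at the parameter $(t,q_1,\dots,q_{j-1},0,\dots,0)$ we have
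\[
\sum_{i=1}^{j-1}\frac{b_i}{\mu_{i-1}}\,x_i\pm\frac{x_j}{\mu_{j-1}}=t.
\]
The average of these two equations is the claim for $j-1$. For $j=0$ the claim says $0=t$, a contradiction.

\emph{Proof of} (iii). Take $W=[-l-2,l+2]^l$. Now $Z_0=\emptyset$. We construct $C^\infty$ functions $u_j$ on $X_{j-1}$ and $z_j$ on $X_j$ with
\[
z_0=1,\qquad z_j=z_{j-1}-b_ju_j,\qquad Z_j\cap\supp z_j=\emptyset.
\]
Given $z_{j-1}$, the compact sets $Z_{j-1}^+\cap\supp z_{j-1}$ and $Z_{j-1}^-\cap\supp z_{j-1}$ are disjoint. Choose a smooth $\chi$ on $X_{j-1}$ equal to $1$ near the first and to $-1$ near the second. Put $u_j=\chi z_{j-1}$. Then $z_j=(1-b_j\chi)z_{j-1}$ vanishes near each point of $Z_j$, as required.

Consequently $v_0=z_n/r$, extended by zero where $r=0$, is smooth on $(\{-1,1\}\times\operatorname{int}W)^n$. On that set $\sum_jb_ju_j+rv_0=1$. Extend $u_j$ and $v_0$ to real $b_1,\dots,b_n$ by affine interpolation in each $b_i$. Then $u_j$ still depends only on $\omega_1,\dots,\omega_{j-1}$. The function $1-\sum_jb_ju_j-rv_0$ is a polynomial in $b$, with coefficients smooth in $w$, and it vanishes for $b\in\{-1,1\}^n$. Division by the polynomials $1-b_j^2$ leaves a remainder that is affine in each $b_j$, hence zero. We obtain smooth functions $v_j$ with
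\[
\sum_{j=1}^nb_ju_j+rv_0+\sum_{j=1}^n(1-b_j^2)v_j=1\quad\text{on }(\R\times\operatorname{int}W)^n.
\]
The range of $\omega$ lies in $\R\times\operatorname{int}W$. So \eqref{eq:gadget} is solved by
\[
x_0=t,\qquad x_j=t\mu_{j-1}u_j(\omega_1,\dots,\omega_{j-1}),\qquad y_j=t\mu_nv_j(\omega_1,\dots,\omega_n).
\]
Each of the functions $\mu_{j-1}u_j$ and $\mu_nv_j$ is positively homogeneous of degree $2\kappa$ in every block $q_i$ on which it depends, and is smooth where these blocks are nonzero. A derivative taken $h_i$ times in the block $q_i$ is therefore $O(\prod_i|q_i|^{2\kappa-h_i})$, the product running over those blocks. Hence the extension by zero is of class $C^{2\kappa-1}$. By continuity the polynomial equations hold for all $p$. The solution vanishes at $t=0$.

\emph{Lowering the degree.} Lemma \ref{lem:affine} gives a system of equations with affine data whose solutions are the pairs $(z,\Lambda(p)z)$, where $z$ solves the system above. This preserves (i)--(iii). To get one equation, introduce new parameters $\zeta_i$ and replace the affine system by
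\[
\sum_{i\in I_1}\zeta_i\big(\ip{x}{g_i(p)}-f_i(p)\big)=0.
\]
Its solution set contains $\mC(p)$, which gives (i) and (iii). If $\xi(p,\zeta)$ is a continuous solution near $0$, let $\zeta$ tend to $0$ along each coordinate axis. This shows that $\xi(p,0)\in\mC(p)$, and (ii) follows.
\end{proof}

We turn to the upper bound. For $p\in\varepsilon\B$ and $1\le k\le K:=N+1$ define compact convex sets, possibly empty, by
\begin{equation}\label{eq:Gamma}
\Gamma_0(p)=\mC(p)\cap\beta(p)\B,\qquad
\Gamma_k(p)=\bigcap_{q\in A_k(p)}\big(\Gamma_{k-1}(q)+\theta_k(p,q)\B\big).
\end{equation}
We use two choices of $\beta$, $A_k$ and $\theta_k$, depending on positive numbers $\varepsilon,\eta_k,\rho_k$:
\begin{enumerate}
\item[(L)] $\beta(p)=\|p\|/\varepsilon$, \ $A_k(p)=\varepsilon\B$, \ $\theta_k(p,q)=\|p-q\|/\varepsilon$;
\item[(C)] $\beta(0)=0$ and $\beta(p)=1$ for $p\ne0$, \ $A_k(p)=\varepsilon\B\cap(p+\rho_k\B)$, \ $\theta_k=\eta_k$.
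\end{enumerate}
In case (L) these are the balanced refinements of \cite{Sh2}. Let $\mathcal E_L$ and $\mathcal E_C$ denote, in the respective cases, the statement that $\Gamma_K(p)=\emptyset$ for some $p\in\varepsilon\B$.

The first of these statements detects Lipschitz solutions, and with them the exact reach of RCRCQ.

\begin{proposition}\label{prop:lip}
Let $\mC$ be given by \eqref{eq:C} with locally Lipschitz data and $0\in\mC(0)$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a Lipschitz solution through $(0,0)$.
\item[(b)] One can add finitely many linear constraints, with data Lipschitz near $0$ and satisfied at $(0,0)$, so that RCRCQ and \eqref{eq:liminf} hold for the new system.
\item[(c)] Some multifunction $\mC'$ with $(0,0)\in\gph\mC'\subset\gph\mC$ is Lipschitz-like at $(0,0)$.
\item[(d)] $\mathcal E_L$ is false for all small $\varepsilon>0$.
\item[(e)] $\mathcal E_L$ is false for some $\varepsilon>0$.
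\end{enumerate}
\end{proposition}

\begin{proof}
Given (a), add the $N$ equations $x=\xi(p)$. Every admissible index set then has rank $N$, and the new feasible set is $\{\xi(p)\}$. This gives (b). The implication (b)$\Rightarrow$(c) is \cite[Theorem 1]{BR}, and (d)$\Rightarrow$(e) is trivial.

Assume (c), with constant $\ell$ and neighbourhoods $U,V$. Put $\ell_k=5^{K-k}\ell$ and $G_k(p)=\mC'(p)\cap\ell_k\|p\|\B$. Let $\varepsilon$ be so small that $\varepsilon\B\subset U$, $\ell_0\varepsilon\B\subset V$ and $\ell_0\le1/\varepsilon$. Since $0\in\mC'(0)$, the set $G_K(q)$ is nonempty for every $q\in\varepsilon\B$.

Let $p,q\in\varepsilon\B$, $k\ge1$ and $x\in G_k(p)$. If $\|q\|\ge\|p\|/2$, choose $y\in\mC'(q)$ with $\|x-y\|\le\ell\|p-q\|$. Then $\|y\|\le(2\ell_k+3\ell)\|q\|$, so $y\in G_{k-1}(q)$. If $\|q\|<\|p\|/2$, any $y\in G_K(q)\subset G_{k-1}(q)$ satisfies $\|x-y\|\le3\ell_k\|p-q\|$. In both cases $x\in G_{k-1}(q)+\ell_0\|p-q\|\B$. By induction $G_k\subset\Gamma_k$, which proves (d).

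Assume (e), and let $S\subset\varepsilon\B$ have at most $2^N$ points. Lemma \ref{lem:tree} gives a rooted tree on $S$ of depth at most $N$. Choose a point of $\Gamma_K$ at the root. Whenever $x_p\in\Gamma_k(p)$ has been chosen, choose for each child $q$ of $p$ a point $x_q\in\Gamma_{k-1}(q)$ with $\|x_p-x_q\|\le\|p-q\|/\varepsilon$. In case (L) we have $\Gamma_k\subset\Gamma_0$. We thus get a selection of $\Gamma_0$ on $S$ whose Lipschitz constant is bounded in terms of $N$ and $\varepsilon$ only. By Theorem \ref{thm:FS}, $\Gamma_0$ has a Lipschitz selection on $\varepsilon\B$. Since $\Gamma_0(0)=\{0\}$, (a) follows.
\end{proof}

For continuous solutions one needs a separate scale at each step of the refinement.

\begin{proposition}\label{prop:cont}
Let $\mC$ be as in Proposition \ref{prop:lip}. There is no continuous solution through $(0,0)$ if and only if $\mathcal E_C$ holds for $\varepsilon\gg\eta_K\gg\rho_K\gg\dots\gg\eta_1\gg\rho_1$.
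\end{proposition}

\begin{proof}
A continuous solution through $(0,0)$ is a uniformly continuous selection of $\Gamma_0$ when $\varepsilon$ is small. It is a selection of every $\Gamma_k$ once each $\rho_k$ is small in terms of $\eta_k$. In that case $\mathcal E_C$ fails.

Suppose now that there is no such solution, and fix $\varepsilon>0$. On $\varepsilon\B$ put $F_0=\Gamma_0$ and $F_k(p)=\{x:\varphi_k(p,x)=0\}$, where
\[
\varphi_k(p,x)=\inf_{\rho>0}\ \sup\{\dist(x,F_{k-1}(q)):q\in\varepsilon\B,\ \|q-p\|\le\rho\}.
\]
The function $\varphi_k(p,\cdot)$ is $1$-Lipschitz or identically $+\infty$. The $F_k$ are the derived mappings of Theorem \ref{thm:Brown}, so $F_K(p)=\emptyset$ for some $p$. It suffices to show that, for every $k$, $p$ and $\delta>0$,
\begin{equation}\label{eq:approx}
\Gamma_k(p)\subset F_k(p)+\delta\B\quad\text{for }\eta_k\gg\rho_k\gg\dots\gg\eta_1\gg\rho_1.
\end{equation}

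This is clear for $k=0$. Let $k\ge1$. The function $\varphi_k(p,\cdot)$ is positive on the compact set $Y=\{x\in2\B:\dist(x,F_k(p))\ge\delta\}$. Let $\eta_k\le1/2$ be so small that $\varphi_k(p,\cdot)>2\eta_k$ on $Y$, and let $\rho_k>0$ be arbitrary. The open sets $\{x:\dist(x,F_{k-1}(q))>2\eta_k\}$, $q\in A_k(p)$, cover $Y$. Take a nonempty finite subcover, indexed by points $q_i$.

By induction, when the remaining numbers are successively small, we have $\Gamma_{k-1}(q_i)\subset F_{k-1}(q_i)+\eta_k\B$ for all $i$. Each $x\in\Gamma_k(p)$ is then within $2\eta_k$ of every $F_{k-1}(q_i)\subset\B$. Hence $x\in2\B\setminus Y$, which proves \eqref{eq:approx}.
\end{proof}

Written out directly, $\mathcal E_L$ and $\mathcal E_C$ contain universal real quantifiers. Convexity lets us replace them by finite ones.

\begin{proposition}\label{prop:mixed}
From an instance one can compute, in polynomial time, mixed formulas expressing $\mathcal E_L$ and $\mathcal E_C$ in terms of $\varepsilon$ and the numbers $\eta_k,\rho_k$.
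\end{proposition}

\begin{proof}
Let $\sigma_k(p,u)=\sup\{\ip xu:x\in\Gamma_k(p)\}$. Linear programming duality gives
\begin{equation}\label{eq:dual0}
\sigma_0(p,u)=\inf_\lambda\Big\{\sum_i\lambda_if_i(p)+\beta(p)\Big\|u-\sum_i\lambda_ig_i(p)\Big\|_1\Big\},
\end{equation}
where $\lambda_i\ge0$ for $i\in I_2$. For $k\ge1$ we claim that
\begin{equation}\label{eq:dualk}
\sigma_k(p,u)=\inf\sum_{i=0}^N\big(\sigma_{k-1}(q_i,u_i)+\theta_k(p,q_i)\|u_i\|_1\big),
\end{equation}
where the infimum is over $q_i\in A_k(p)$ and $u_0+\dots+u_N=u$.

The inequality $\le$ follows from \eqref{eq:Gamma}. For the converse let $c>\sigma_k(p,u)$ and put $Q_q=\Gamma_{k-1}(q)+\theta_k(p,q)\B$. The compact convex sets $Q_q\cap\{x:\ip xu\ge c\}$ have no common point. By Helly's theorem this is already so for some $q_0,\dots,q_N$. If one of the $Q_{q_i}$ is empty, the infimum in \eqref{eq:dualk} is $-\infty$. Otherwise the minimax theorem for a bilinear function on two closed convex sets, one of them compact \cite[Corollary 37.3.2]{Roc}, gives
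\[
\inf_{\sum u_i=u}\ \max_{x_i\in Q_{q_i}}\sum_i\ip{x_i}{u_i}=\sup\Big\{\ip xu:x\in\bigcap_iQ_{q_i}\Big\}<c.
\]
Here we used that, for fixed $x_i$, the infimum over the $u_i$ is $-\infty$ unless all $x_i$ coincide. This proves \eqref{eq:dualk}.

Thus $\sigma_k(p,u)<c$ if and only if there exist $(q_i,u_i,c_i)$, $0\le i\le N$, such that
\[
q_i\in A_k(p),\qquad\sum_iu_i=u,\qquad\sum_i\big(c_i+\theta_k(p,q_i)\|u_i\|_1\big)\le c,
\]
and
\[
\forall i\in\{0,\dots,N\}\ \exists(p',u',c'):\quad(p',u',c')=(q_i,u_i,c_i)\ \text{ and }\ \sigma_{k-1}(p',u')<c'.
\]
The index $i$ can be coded as the number of positive entries among $N$ universally quantified signs. The norms and $\beta$, $A_k$, $\theta_k$ have existential descriptions of polynomial length. Each of the $K$ levels refers only once to the level below it, and $\sigma_0(p,u)<c$ is existential by \eqref{eq:dual0}. Finally, $\Gamma_K(p)=\emptyset$ means $\sigma_K(p,0)<0$.
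\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Each of the following problems is $\cl{coMIX}$-complete: given an instance of \eqref{eq:C}, decide whether it has
\begin{enumerate}
\item a Lipschitz solution through $(0,0)$;
\item a continuous solution through $(0,0)$.
\end{enumerate}
Hardness holds for systems of equations with affine data, and for one equation with quadratic data, in both cases with \eqref{eq:liminf} satisfied.

In particular, both problems are $\cl{coNEXP}$-hard, lie in $\cl{EXPSPACE}$, and belong to neither $\cl{NP}$ nor $\cl{coNP}$. For some $\gamma>0$, every algorithm for either problem takes more than $2^{s^\gamma}$ steps on infinitely many instances, where $s$ is the length of the instance.
\end{theorem}

\begin{proof}
Hardness follows from Lemma \ref{lem:normal} and Proposition \ref{prop:reduction} with $\kappa=1$. Membership follows from Propositions \ref{prop:lip}, \ref{prop:cont}, \ref{prop:mixed} and Lemma \ref{lem:small}. Lemma \ref{lem:nexp} gives the comparison with $\cl{coNEXP}$ and $\cl{EXPSPACE}$.

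If either problem were in $\cl{coNP}$, we would have $\cl{NEXP}=\cl{NP}$, contrary to the nondeterministic time hierarchy theorem. If it were in $\cl{NP}$, we would have $\cl{NP}=\cl{coNP}$, and the same contradiction. For the time bound, reduce from a language in $\cl{EXP}$ that is not decidable in time $2^{O(n)}$.
\end{proof}

A constraint qualification need not come with an algorithm. It is usually just a short formula in the data. For example, both properties of Definition \ref{def:liplike} are expressed by formulas of polynomial length with three quantifier blocks. The next theorem excludes every characterization of this type. In it a formula may contain arbitrary real constants, each counted as one symbol.

\begin{theorem}\label{thm:formula}
There is $\gamma>0$ such that the following holds for all large $m$. Consider the systems of $m$ equations with real affine data, $d=N=m$ and $0\in\mC(0)$ which satisfy \eqref{eq:liminf}. Let $\Theta$ be a formula in their coefficients which is true whenever there is a $C^1$ solution through $(0,0)$, and false whenever there is no continuous one. If $\Theta$ has length $s$ and at most $a\ge1$ quantifier blocks, then $s^a\ge2^{\gamma\sqrt m}$.
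\end{theorem}

\begin{proof}
We use a counting argument in the manner of Davenport and Heintz \cite{DH}. The $2^n$-th iterate of $z\mapsto2z^2-1$ is the Chebyshev polynomial of degree $2^{2^n}$. Its set of roots $\Sigma$ has $2^{2^n}$ elements, and their orbits stay in $[-1,1]$.

Apply Lemma \ref{lem:halving} to the relation $v=2u^2-1$, add up the squares of the resulting equations, and insert dummy quantifiers. For each $\tau\in\R$ this expresses $\tau\in\Sigma$ by a normal sentence with $n+1$ pairs of blocks and $l=3$. Its polynomial has $O(n)$ monomials, with coefficients of degree at most two in $\tau$.

For this sentence and $\kappa=1$, equation \eqref{eq:gadget} with denominators cleared has $O(n^2)$ symbols. Proposition \ref{prop:reduction} therefore gives an affine system with $O(n^2)$ equations, unknowns and parameters. Its coefficients are polynomials in $\tau$ of degree at most two. Given large $m$, choose $n$ of order $\sqrt m$ and pad the system to size $m$ with unused variables and trivial equations.

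Substituting the coefficients into $\Theta$ gives a formula in $\tau$ of length $O(s)$, with at most $a$ blocks, which is false exactly on $\Sigma$. Eliminate its quantifiers by Theorem \ref{thm:QE}. Each point of $\Sigma$ is a root of one of the resulting polynomials, since elsewhere the truth value is locally constant. Hence $2^{2^n}\le\Delta^2$ with $\Delta=2^{s^{O(a)}}$. This gives $s^{O(a)}\ge2^n$.
\end{proof}

The lower bound also passes to Whitney's extension problem.

\begin{corollary}
Fix $\kappa\ge1$. Given a quantifier-free formula for the graph of a real function on a compact subset of a Euclidean space of arbitrary dimension, it is $\cl{coNEXP}$-hard to decide whether the function has a $C^\kappa$ extension to that space.
\end{corollary}

\begin{proof}
Take the single equation $\ip x{g(p)}=f(p)$ of Proposition \ref{prop:reduction}. By (i), $g(p)=0$ implies $f(p)=0$. So $F(p,\tau g(p))=\tau f(p)$, for $\|p\|\le1$ and $|\tau|\le1$, defines a function on a compact set. Its graph consists of the triples $(p,v,z)$ with $\|p\|\le1$ such that $(v,z)$ and $(g(p),f(p))$ are linearly dependent and $|(v,z)|\le|(g(p),f(p))|$. This is a quantifier-free description of polynomial length.

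A global $C^\kappa$ selection $\xi$ gives the extension $(p,v)\mapsto\ip{\xi(p)}v$. Conversely, a $C^1$ extension $\tilde F$ gives the continuous selection $p\mapsto\nabla_v\tilde F(p,0)$ on $\B$.
\end{proof}

\section{Conclusions}

For systems \eqref{eq:C} with polynomial data, the Lipschitz-like property can be tested in polynomial space. Testing whether $\mC$ merely \emph{contains} a Lipschitz-like multifunction, or can be completed to a system with RCRCQ and \eqref{eq:liminf}, is $\cl{coNEXP}$-hard. Conditions such as RCRCQ and MFCQ can be weakened further. By Theorem \ref{thm:formula}, however, they cannot become necessary for Lipschitz solvability while keeping polynomial length and boundedly many quantifier blocks.

The same obstruction applies to rules for choosing a solution, such as the projection. No rule defined by formulas of that size can give a continuous solution through $(0,0)$ whenever a Lipschitz one exists. Otherwise the statement that the rule succeeds would contradict Theorem \ref{thm:formula}.

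In these lower bounds both $d$ and $N$ grow. We make no such claim in fixed dimension, and we do not know whether $\cl{MIX}$ equals $\cl{NEXP}$.

\section{Appendix}

We use three results from the literature. The first is a weakened form of \cite[Theorem 14.16]{BPR}.

\begin{theorem}\label{thm:QE}
There is an absolute constant $c_0$ with the following property. Let a formula with real constants have length $s\ge2$ and at most $a\ge1$ quantifier blocks, and put $\Delta=2^{s^{c_0a}}$. Then it is equivalent to a Boolean combination of sign conditions on at most $\Delta$ nonzero polynomials of degree at most $\Delta$. If the constants are rational and counted with their binary length, each polynomial can be taken with integer coefficients whose absolute values sum to less than $2^\Delta$.
\end{theorem}

\begin{theorem}[Fefferman and Shvartsman \cite{FS}]\label{thm:FS}
Let $F$ map a metric space into the nonempty compact convex subsets of $\R^N$. Suppose that, for some $\lambda$, the restriction of $F$ to every set of at most $2^N$ points has a $\lambda$-Lipschitz selection. Then $F$ has a Lipschitz selection.
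\end{theorem}

\begin{theorem}[Brown \cite{Bro}]\label{thm:Brown}
Let $F_0$ map a metric space into the closed convex subsets of $\R^N$. Define the derived mappings by
\[
F_k(p)=\{x\in F_{k-1}(p):\dist(x,F_{k-1}(q))\to0\text{ as }q\to p\}.
\]
If all values of $F_{N+1}$ are nonempty, then $F_0$ has a continuous selection.
\end{theorem}

The next four lemmas adapt standard devices. The first is the halving argument that goes back to Savitch \cite{Sav}. For small parameters and bounds on solutions, compare \cite{BC,SS}.

\begin{lemma}\label{lem:halving}
Let $T(u,v)$, $u,v\in\R^h$, be a quantifier-free formula. In time polynomial in $n$ and the length of $T$ one can write a mixed formula $T_n(u,v)$ saying that there is a chain $u=u_0,\dots,u_{2^n}=v$ with $T(u_{i-1},u_i)$ for all $i$. Its quantifier-free part is the conjunction of one copy of $T$ and $2hn$ quadratic equations. If such a chain exists, the existential variables can be chosen among its members.
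\end{lemma}

\begin{proof}
Put $T_0=T$, and let $T_{j+1}(u,v)$ be
\[
\exists w\ \forall b\ \exists u',v':\quad
\begin{cases}
2u'=(1+b)u+(1-b)w,\\
2v'=(1+b)w+(1-b)v,\\
T_j(u',v').
\end{cases}
\]
The two values of $b$ give $T_j(u,w)$ and $T_j(w,v)$.
\end{proof}

\begin{lemma}\label{lem:nexp}
A mixed formula of length $s$ can be expanded into an equivalent existential formula of length $2^{O(s)}$. Moreover, $\cl{NEXP}\subset\cl{MIX}\subset\cl{EXPSPACE}$.
\end{lemma}

\begin{proof}
Replace each universal quantifier by a conjunction of two copies with fresh variables. This proves the first assertion. Since $\exists\R\subset\cl{PSPACE}$, it also proves $\cl{MIX}\subset\cl{EXPSPACE}$.

Consider a nondeterministic one-tape machine with alphabet $\{0,\dots,h-1\}$, where $h\ge2$ and $0$ is the blank. Code a half-tape $a_1a_2\dots$, read outwards from the head, by $z=\sum_ia_ih^{-i}\in[0,1)$. It begins with the symbol $a$ exactly when $a\le hz<a+1$. Deleting that symbol gives $hz-a$, and prefixing $a$ gives $(z+a)/h$.

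Thus configurations are coded by points of $\R^3$, and a fixed quantifier-free formula $T$ relates each such code to exactly the codes of its successors. Let halting configurations be their own successors. Acceptance within $2^n$ steps is then expressed by the mixed sentence saying that $T_n(u,v)$ holds for the initial code $u$ and some $v$ in an accepting state.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\Psi(\varepsilon_1,\dots,\varepsilon_h)$ be a mixed formula. One can compute an integer $\nu$, polynomial in its length, such that for $M=2^{2^\nu}$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Psi$ holds for $\varepsilon_1\gg\dots\gg\varepsilon_h$;
\item[(b)] $\Psi$ holds at $\varepsilon_j=2^{-M^j}$, $j=1,\dots,h$.
\end{enumerate}
If $\Psi$ is existential, one can take $M=2^\nu$. In both cases \textup{(a)} is equivalent to a sentence of the same type as $\Psi$, computable in polynomial time.
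\end{lemma}

\begin{proof}
Expand $\Psi$ if it is not existential, apply Theorem \ref{thm:QE}, and choose $\nu$ so that $M>\Delta$. Only the bound $\Delta$ has to be computed. Let $P=\sum_\alpha c_\alpha\varepsilon^\alpha$ be one of the resulting polynomials. Among the $\alpha$ with $c_\alpha\ne0$, take the one for which $(\alpha_h,\dots,\alpha_1)$ is lexicographically least. For $\varepsilon_1\gg\dots\gg\varepsilon_h$ the sign of $P$ is that of $c_\alpha$.

At the point in (b), a monomial $\varepsilon^{\alpha'}$ equals $2^{-\sum_j\alpha'_jM^j}$, and all $\alpha'_j<M$. Hence every other monomial of $P$ is at most $2^{-M}\varepsilon^\alpha$. By the bound on the coefficients, the sign of $P$ is again that of $c_\alpha$. This proves the equivalence.

The point in (b) is defined by $\varepsilon_0=1/2$ and $\varepsilon_j=\varepsilon_{j-1}^M$. Raising to the power $M$ takes $2^\nu$ squarings in the mixed case, and these are expressed by Lemma \ref{lem:halving}. In the existential case the $\nu$ squarings are written out.
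\end{proof}

\begin{lemma}\label{lem:normal}
Every mixed sentence can be transformed in polynomial time into an equivalent normal sentence. For an existential sentence the same holds with a single existential block and no universal quantifier.
\end{lemma}

\begin{proof}
First rewrite the quantifier-free part with equations and strict inequalities and no negations. Replace $P>0$ by $\exists v\,(Pv^2=1)$, disjunctions by products, and conjunctions by sums of squares. Introduce a variable for each subexpression. The quantifier-free part is now a system of quadratic equations $P_i(b,w)=0$.

If the sentence is true, finitely many values of the existential variables witness it. So for all small $\varepsilon$ it stays true under the extra condition $\|w\|\le1/\varepsilon$. By Lemma \ref{lem:small} this holds for $\varepsilon=2^{-M}$. Substitute $w=w'/\varepsilon$ and multiply the equations by $\varepsilon^2$. They now have degree at most $4$.

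Quantify $\varepsilon$ at the front and adjoin its definition by repeated squaring, in which all existential variables can be taken in $[0,1]$. Let $r$ be the sum of the squares of all equations. Dummy quantifiers bring the prefix to the form \eqref{eq:normal}.
\end{proof}

\begin{lemma}\label{lem:affine}
Let \eqref{eq:C} have affine $f_i$, and let the entries of the $g_i$ be expressions with $s$ symbols in total. By adding at most $s$ unknowns and as many homogeneous equations one obtains a system with affine data whose solution set is $\{(x,\Lambda(p)x):x\in\mC(p)\}$, where $\Lambda$ is a polynomial matrix. Each added equation expresses one new unknown through earlier ones.
\end{lemma}

\begin{proof}
For an unknown $z$ and an expression $P$ we define an unknown $[zP]$ which is forced to equal $P(p)z$. If $P$ is a constant or a coordinate of $p$, add the equation $[zP]=Pz$. For a sum, add $[z(P+Q)]=[zP]+[zQ]$. For a product, put $[z(PQ)]=[[zP]Q]$. In \eqref{eq:C} replace each product of an unknown and its coefficient by the corresponding new unknown.
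\end{proof}

Trees that approximate finite metric spaces are a familiar tool in Lipschitz selection, see \cite{Sh1}. We need a version with a bound on the depth.

\begin{lemma}\label{lem:tree}
Every metric space $S$ with $h$ points is the vertex set of a rooted tree of depth at most $\log_2h$ whose path metric is at most $C_h$ times the given metric. Here each edge has its length in $S$, and $C_h$ depends only on $h$.
\end{lemma}

\begin{proof}
We use induction, with $C_1=1$. Let $h\ge2$. The graph joining points at distance less than $\diam S/h$ is disconnected. So $S$ splits into nonempty sets $S_1,S_2$ at distance at least $\diam S/h$, with $|S_2|\le h/2$. Take trees for $S_1$ and $S_2$, and make the root of the second a child of the root of the first. The depth is at most $\log_2h$. A path from $S_1$ to $S_2$ has length at most $(2C_{h-1}+1)\diam S$. Hence $C_h=h(2C_{h-1}+1)$ suffices.
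\end{proof}

\end{document}
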